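\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hb}{\widehat b}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\hm}{\widehat\mu}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\nn}{\mathsf n}

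\begin{document}

\title[A Diophantine barrier for the EM scheme]
{A Diophantine barrier for the Euler-Maruyama approximation of the ergodic measure of SDEs with singular drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Euler-Maruyama scheme; Singular drift; Zvonkin's transform; Invariant measure; Wasserstein-1 distance; Lower bound; Diophantine approximation}

\begin{abstract}
Consider the SDE $\dif X_t=(b_1+b_2)(X_t)\dif t+\sigma(X_t)\dif W_t$ on $\R^d$, where $b_2$ is Lipschitz and dissipative, $\sigma$ is Lipschitz and uniformly elliptic, and $b_1$ is bounded and either integrable or H\"older continuous. Jin, Wang, Xu and Zhang approximated its ergodic measure by a Gaussian Euler-Maruyama scheme for the Zvonkin-transformed equation, and obtained order almost $1/2$ in Wasserstein-1 distance.

We find the exact worst-case order of this scheme for every symmetric law $\nu$ of the increments with identity covariance and finite moments of all orders. The order is
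\[
\frac12+\frac1{\max\{2,p\}},\qquad
p=\limsup_{|k|\to\infty}\frac{-\log(1-\widehat\nu(k))}{\log|k|}.
\]
Every smaller order holds for all equations in the class, and a single equation rules out every larger one. So $1/2$ cannot be improved for coin tossing, and matching finitely many Gaussian moments does not help. The order is $1$ for Gaussian increments, but also for steps to the vertices of a regular octagon. Four-point laws produce every order in between.

The upper bound combines an entropy estimate, a family of maps along which the invariant measure of the scheme is nearly periodic, and a transference inequality. The lower bound uses coefficients that resonate with the increments.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the stochastic differential equation (SDE) on $\R^d$
\begin{equation}\label{e:SDE}
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t ,
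\end{equation}
driven by a standard Brownian motion $W$. Here $b_2$ is Lipschitz and dissipative, $\sigma$ is Lipschitz and uniformly elliptic, and the singular part $b_1$ is either bounded and integrable or bounded and H\"older continuous; see Assumption \ref{a:SDE}. The equation has a unique ergodic measure $\mu$. To approximate it, Jin, Wang, Xu and Zhang \cite{JWXZ} remove $b_1$ by a Zvonkin transform \cite{Zvo,XZ}, run the Euler-Maruyama (EM) scheme with step size $\eta$ and Gaussian increments, and transform back. They bound the Wasserstein-1 error by $C\eta^{\gamma/2}$, for any $\gamma<1$, in the first case, and by $C\eta^{1/2}|\log\eta|$ in the second. We ask how far the exponent $1/2$ can be improved.

For smooth coefficients the EM scheme has weak order one, also in the long run \cite{TT,PP}. Its Gaussian increments may then be replaced by any others with the same first three moments, for example by coin tosses; see \cite[Section 14.1]{KP}, and \cite{LP,Duf} for related schemes. For rough coefficients, the available weak rates mostly concern Gaussian increments on a finite time interval. They include $\alpha/2$ for $\alpha$-H\"older coefficients \cite{MP,KM}, $1/2$ for bounded drift and additive noise \cite{BJ}, and almost $(1+\alpha)/2$ for $\alpha$-H\"older drift and $\mathcal C^2$ diffusion coefficient \cite{Hol}. Coin tossing approximations of irregular one-dimensional diffusions are studied in \cite{AKU1,AKU2}.

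The bias estimate of \cite{JWXZ} uses little about the increments beyond two moments and a tail bound, and after the transform the coefficients can be evaluated pointwise. It is therefore natural to study the same scheme with a general law $\nu$ of the increments. We assume that $\nu$ is symmetric, with identity covariance and finite moments of all orders. It turns out that the rate is governed by
\begin{equation}\label{e:R}
R_\nu(\eta)=\max_{|k|\ge1}\frac{\eta}{|k|\sqrt{1-\widehat\nu(k)+\eta}},
\qquad \widehat\nu(k)=\int\cos(k\cdot z)\,\nu(\dif z).
\end{equation}
Theorem \ref{t:main} shows that the error is $O(\eta^{-\varepsilon}R_\nu(\eta))$ for every equation in the class and every $\varepsilon>0$, and that no prescribed rate $o(R_\nu(\eta))$ holds for all of them. For lattice laws $R_\nu(\eta)\asymp\eta^{1/2}$. Hence the exponent of \cite{JWXZ} is the best that can be deduced from symmetry and finitely many moments. Any gain comes from the arithmetic of $\nu$. In the plane, steps to the vertices of a square or a regular hexagon give order $1/2$, while a regular octagon gives order $1$, as Gaussian increments do.

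The closest earlier result known to us is due to Bobkov \cite{Bob}. For sums of $n$ independent, identically distributed real variables with four moments, and $p\ge2$, he proves that the Edgeworth remainder in Kolmogorov distance has size $n^{-1/2-1/p}$ exactly when $1/(1-|\widehat\nu(t)|)=O(t^p)$, both up to logarithms. The exponent in our result is his, and so are our four-point examples. See also \cite{Bre,AP} for Diophantine conditions in limit theorems. For such sums the characteristic function factorizes. Here the steps depend on the position through coefficients that need not even be Lipschitz, and the invariant measure of the scheme need not have a density. We have not found a result of this type for state-dependent steps in the literature.

Our proof starts from the Poisson equation, as in \cite{Gur,FSX,JWXZ}, and continues in three steps. First, we show that a typical single step of the scheme nearly preserves its invariant measure. The quantity we estimate is a smoothed Furstenberg entropy \cite{Fur}; its control by the distortion of the maps is classical for stochastic flows \cite{Bax}, and entropy at a fixed scale is a central tool in \cite{Hoc}. Second, we deal with the fact that the steps do not commute. Their commutators also nearly preserve the invariant measure, and modulo such maps the steps are exponentials of commuting nilpotent operators. This gives a nearly periodic function of a Euclidean variable. Third, we turn near periodicity into near linearity by a transference inequality in the spirit of Khintchine's \cite[Chapter V]{Cas}. Its proof uses the choice of a doubling scale familiar from additive combinatorics \cite{TV}. For the lower bound, we let the coefficients oscillate close to a frequency that attains the maximum in \eqref{e:R}.

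Section \ref{s:main} states the results, and Section \ref{s:reg} collects facts on the transform and on ergodicity. Section \ref{s:proof} proves the main theorem from two propositions, which are established in Sections \ref{s:per} and \ref{s:trans}. The corollaries are proved in the appendix.

\medskip
We close with notation. The ball of radius $t$ and centre $x$ is $B_t(x)$, and $B_t=B_t(0)$. A prime denotes transposition. We write $m(g)=\int g\,\dif m$ and $d_W(m_1,m_2)=\sup\{m_1(g)-m_2(g):g\in\mathrm{Lip}(1)\}$. The image of $m$ under $\Phi^{-1}$ is $m\circ\Phi$. Positive constants $c,C$ may change from line to line.

We put $h=\sqrt\eta$. For quantities depending on $h$, we write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\varepsilon>0$ we have $|X|\le h^{-\varepsilon}Y$ for all sufficiently small $h$. Such bounds are uniform in any further parameters. Equivalently, they hold whenever those parameters are chosen as functions of $h$.

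\section{Main results}\label{s:main}

The conditions on the equation are those of \cite{JWXZ}.

\begin{assumption}\label{a:SDE}
{\bf (A1)} The map $b_2$ is Lipschitz and $\langle x,b_2(x)\rangle\le-c|x|^2+C$. Either $b_1\in\mathbb L^\infty(\R^d)\cap\mathbb L^1(\R^d)$ ({\bf Case 1}), or $b_1\in\mathcal C_b^\alpha(\R^d)$ for some $\alpha\in(0,1)$ ({\bf Case 2}).

{\bf (A2)} The matrix $\sigma$ is Lipschitz and $c\,\mathrm I_d\le\sigma\sigma'\le C\,\mathrm I_d$.
\end{assumption}

\subsection{Zvonkin's transform}
For $\lambda>0$, consider the system
\begin{equation}\label{e:pde}
\tfrac12\langle\sigma\sigma',\nabla^2u\rangle_{\rm HS}+(\nabla u)b_1-\lambda u=-b_1 ,
\end{equation}
and put
\[
\Phi=\id+u,\qquad \hb=(\lambda u+(\nabla\Phi)b_2)\circ\Phi^{-1},\qquad
\hs=((\nabla\Phi)\sigma)\circ\Phi^{-1}.
\]
We call $\lambda$ \emph{admissible} if \eqref{e:pde} has a bounded solution $u\in W^{2,q}_{\rm loc}$, for some $q>d$, such that $\|\nabla u\|_\infty\le1/2$ and $\langle y,\hb(y)\rangle\le-c|y|^2+C$. Under Assumption \ref{a:SDE} every sufficiently large $\lambda$ is admissible \cite[Lemmas 3.1, 3.2 and A.1]{JWXZ}. The process $Y=\Phi(X)$ then solves
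\begin{equation}\label{e:Y}
\dif Y_t=\hb(Y_t)\,\dif t+\hs(Y_t)\,\dif W_t .
\end{equation}

\subsection{EM scheme and main results}
The scheme is
\begin{equation}\label{e:EM}
Z_{n+1}=T_{\xi_{n+1}}(Z_n),\qquad T_z(x)=x+\sqrt\eta\,\hs(x)z+\eta\,\hb(x),
\end{equation}
where $\xi,\xi_1,\xi_2,\dots$ are independent with law $\nu$.

\begin{assumption}\label{a:nu}
The law $\nu$ on $\R^d$ is invariant under $z\mapsto-z$, has covariance $\mathrm I_d$, and has finite moments of all orders.
\end{assumption}

For small $\eta$, the chain \eqref{e:EM} has an invariant probability measure (Lemma \ref{l:chain}). We write $\hm_\eta$ for any one of them; we do not need uniqueness. Put $\Psi=1-\widehat\nu$. Since $0\le\Psi(k)\le|k|^2/2$, we have
\begin{equation}\label{e:Rrange}
\eta\le R_\nu(\eta)\le\eta^{1/2}\qquad(\eta\le1/2).
\end{equation}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:nu} hold.

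(i) Let Assumption \ref{a:SDE} hold, in either case, and let $\lambda$ be admissible. For every $\varepsilon>0$ there are $C,\eta_0>0$ such that, for all $\eta\le\eta_0$ and every $\hm_\eta$,
\[
d_W(\mu,\hm_\eta\circ\Phi)\le C\eta^{-\varepsilon}R_\nu(\eta).
\]

(ii) Let $\lambda>0$, and let $(\eta_n)$ and $(\epsilon_n)$ be positive sequences tending to zero. Consider the following two classes of equations satisfying Assumption \ref{a:SDE} with smooth $b_2$:
\begin{itemize}
\item[(a)] $b_1=0$ and $\sigma\in\mathcal C^1$, so that both Case 1 and Case 2 hold;
\item[(b)] $\sigma=\mathrm I_d$, and $b_1$ is continuous, vanishes outside $B_1$ and satisfies $|b_1|\le1$.
\end{itemize}
Each class contains an equation for which $\lambda$ is admissible and, for infinitely many $n$, every $\hm_{\eta_n}$ satisfies
\[
d_W(\mu,\hm_{\eta_n}\circ\Phi)\ge\epsilon_nR_\nu(\eta_n).
\]
\end{theorem}

With the convention $-\log0=\infty$, define
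\[
p(\nu)=\limsup_{|k|\to\infty}\frac{-\log\Psi(k)}{\log|k|}\in[0,\infty],
\qquad \beta(\nu)=\frac12+\frac1{\max\{2,p(\nu)\}} .
\]

\begin{corollary}\label{c:order}
Let Assumption \ref{a:nu} hold. Under Assumption \ref{a:SDE} and for admissible $\lambda$, the error $d_W(\mu,\hm_\eta\circ\Phi)$ is $O(\eta^\beta)$ for every $\beta<\beta(\nu)$. Given $\lambda$, each of the classes (a) and (b) contains an equation for which the error is not $O(\eta^\beta)$ for any $\beta>\beta(\nu)$.
\end{corollary}

The \emph{type} of an irrational number $\vartheta$ is
$\tau(\vartheta)=\limsup_{n\to\infty}(-\log\|n\vartheta\|)/\log n$, where $\|\cdot\|$ is the distance to $\mathbb Z$. It takes every value in $[1,\infty]$, and it equals $1$ for algebraic $\vartheta$ by Roth's theorem; see \cite{Bug}.

\begin{corollary}\label{c:ex}
Let Assumption \ref{a:nu} hold.
\begin{enumerate}
\item If $\limsup_{|k|\to\infty}|\widehat\nu(k)|<1$, for instance if $\nu$ is Gaussian, then $\beta(\nu)=1$.
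\item If $\Psi(k)=0$ for some $k\ne0$, then $R_\nu(\eta)\asymp\eta^{1/2}$ and $\beta(\nu)=1/2$. This covers independent random signs. For every $m$, some law of this kind has the standard Gaussian moments up to order $m$.
\item If the coordinates of $\xi$ are independent and uniform on $\{\pm a,\pm a\vartheta\}$, where $\vartheta$ is irrational and $a^2(1+\vartheta^2)=2$, then $\beta(\nu)=\frac12+\frac1{2\tau(\vartheta)}$.
\item If $d=2$ and $\nu$ is uniform on the vertices of a centred regular $2m$-gon of radius $\sqrt2$, then $\beta(\nu)=1/2$ for $m=2,3$ and $\beta(\nu)=1$ for all $m\ge4$.
\end{enumerate}
\end{corollary}

\begin{remark}
The two bounds in Theorem \ref{t:main} match up to the factor $\eta^{-\varepsilon}$, which we do not remove. The theorem concerns the stationary bias and gives no mixing time. It does not cover non-symmetric laws.
\end{remark}

\section{Regularity of Zvonkin's transform and ergodicity}\label{s:reg}

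In this section Assumptions \ref{a:SDE} and \ref{a:nu} hold and $\lambda$ is admissible.

\subsection{Regularity of Zvonkin's transform}

\begin{lemma}\label{l:reg}
We have $|\hb(x)|\le C(1+|x|)$ and $c\,\mathrm I_d\le\hs\hs'\le C\,\mathrm I_d$. For every $\gamma\in(0,1)$,
\[
|\hs(x)-\hs(y)|+\frac{|\hb(x)-\hb(y)|}{1+|x|}\le C_\gamma(|x-y|^\gamma+|x-y|).
\]
\end{lemma}

\begin{proof}
By \eqref{e:pde}, $\langle\sigma\sigma',\nabla^2u\rangle_{\rm HS}$ is bounded. Interior $\mathbb L^q$ regularity \cite[Theorem 9.11 and Lemma 9.16]{GT} bounds $\|u\|_{W^{2,q}(B_1(x))}$ uniformly in $x$, for every finite $q$. So $\nabla u\in\mathcal C_b^\gamma$ for every $\gamma<1$. Since $\Phi$ and $\Phi^{-1}$ are $2$-Lipschitz, the claims follow from the formulas for $\hb$ and $\hs$.
\end{proof}

Taking $\gamma$ close to one gives
\begin{equation}\label{e:coarse}
|\hs(x)-\hs(y)|+\frac{|\hb(x)-\hb(y)|}{1+|x|}\prec|x-y|+h^3 .
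\end{equation}

\subsection{Ergodicity}
The diffusion \eqref{e:Y} is irreducible and exponentially ergodic. Its invariant measure $\hm$ charges every ball and satisfies $\mu=\hm\circ\Phi$; see \cite{XZ} and \cite[Lemmas 3.4 and 3.6]{JWXZ}. In particular,
\begin{equation}\label{e:equiv}
\tfrac12d_W(\hm,\hm_\eta)\le d_W(\mu,\hm_\eta\circ\Phi)\le2d_W(\hm,\hm_\eta).
\end{equation}
Let $Q$ be the transition operator of \eqref{e:EM}.

\begin{lemma}\label{l:chain}
For every integer $n\ge1$ and all sufficiently small $\eta$, the chain has an invariant probability measure, and each such measure satisfies $\hm_\eta(|\cdot|^{2n})\le C_n$. The threshold for $\eta$ and the constant $C_n$ depend only on $n$, $\nu$, and the constants in the growth and dissipativity bounds for $\hb$ and $\hs$.
\end{lemma}

\begin{proof}
Let $V=(1+|x|^2)^n$. Taylor's formula and $\E\xi=0$ give
\[
QV\le V+\eta\langle\hb,\nabla V\rangle+C\eta(1+|x|)^{2n-2}+C\eta^2V\le(1-c\eta)V+C\eta .
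\]
Hence $\limsup_jQ^jV\le C/c$ pointwise. The chain is Feller, so the Krylov-Bogoliubov argument gives existence. Finally, $\hm_\eta(V\wedge M)\le\hm_\eta((Q^jV)\wedge M)$. Let $j\to\infty$ and then $M\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

In Sections \ref{s:proof}--\ref{s:trans} we write $R=R_\nu(\eta)$, and $\pi$ denotes an arbitrary choice of $\hm_\eta$ for each $\eta$.

\subsection{Poisson equation}
Let $\hA f=\langle\hb,\nabla f\rangle+\frac12\langle\hs\hs',\nabla^2f\rangle_{\rm HS}$.

\begin{lemma}\label{l:poisson}
For $g\in\mathrm{Lip}(1)$, the equation $\hA f=g-\hm(g)$ has a solution $f$ such that, for every $\gamma\in(0,1)$,
\[
\|f\|_{\mathcal C^{2,\gamma}(B_1(x))}\le C_\gamma(1+|x|)^5,\qquad x\in\R^d,
\]
where $C_\gamma$ does not depend on $g$.
\end{lemma}

This is \cite[Lemma 4.1 and Proposition 4.2]{JWXZ}. The proof there derives $|f(x)|\le C(1+|x|^2)$ from exponential ergodicity and applies the interior Schauder estimate on balls of radius $1/(2+2|x|)$. Besides dissipativity it uses only the bounds of Lemma \ref{l:reg}. So it applies in both cases and for every $\gamma$, with $\lambda$ fixed.

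\subsection{Proof of Theorem \ref{t:main} (i)}\label{ss:upper}
Fix $\kappa\in(0,1)$ and put $r=h^{2-\kappa}$. Let $L$ be the least positive integer such that
\[
\PP(|\xi|>L)+\pi(|x|>L)\le h^{10}.
\]
By Lemma \ref{l:chain}, $L\prec1$. By the Cauchy-Schwarz inequality, any fixed polynomial in $|x|$ and $|\xi|$ has integral $O(h^5)$ over $\{|x|>L\}\cup\{|\xi|>L\}$ with respect to $\pi\otimes\nu$. We discard this set without further comment when convenient.

Let $\varphi_r$ be a standard mollifier supported in $B_r$. Let $\chi_L=\chi_0(\cdot/L)$, where $\chi_0\in\mathcal C_c^\infty$ equals one on $B_2$. Put
\[
\sigma_h=\hs*\varphi_r,\qquad b_h=(\chi_L\hb)*\varphi_r .
\]
By Lemma \ref{l:reg}, with $\gamma$ close to one, $\phi=\sigma_h$ and $\phi=b_h$ satisfy
\begin{equation}\label{e:moll}
\|\phi\|_\infty\prec1,\qquad\|\nabla^j\phi\|_\infty\prec r^{1-j}\quad\text{for each }j\ge1,
\end{equation}
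and $|\sigma_h-\hs|+|b_h-\hb|\prec r$ on $\{|x|\le L\}$.

Let $\cT$ be the class of families, indexed by $h$, of smooth functions $g$ with $\|\nabla^jg\|_\infty\prec r^{-j}$ for each $j\ge0$. We need two propositions, whose proofs are in Sections \ref{s:per} and \ref{s:trans}.

\begin{proposition}[Near periodicity]\label{p:per}
There are an even Borel function $\delta:\R^d\to[h,\infty)$ with $\E\,\delta(\xi)^2\prec h^2$, and maps
\[
E_z(x)=x+h\sigma_h(x)z+P_z(x),\qquad z\in\R^d,
\]
with the following properties. The term $P_z$ is a polynomial in $z$ of degree at most $d+1$, whose coefficients are smooth vector fields of supremum norm $O_\prec(h^2)$. For $g\in\cT$, $|z|\prec1$ and $|\zeta|\le L$,
\[
|\pi(g\circ E_{z+\zeta})-\pi(g\circ E_z)|\prec\delta(\zeta).
\]
\end{proposition}

\begin{proposition}[Transference]\label{p:trans}
Let $\delta:\R^d\to[h,\infty)$ be even and Borel, with $\E\,\delta(\xi)^2\prec h^2$. Suppose that $H\in\mathcal C^1(\R^d)$, which may depend on $h$, satisfies
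\[
|\nabla H(z)|\prec1,\qquad|\nabla H(z+\zeta)-\nabla H(z)|\prec\delta(\zeta)
\]
whenever $|z|\prec1$ and $|\zeta|\le L$. Then
\[
\sup_{|y|\le L}|H(y)+H(-y)-2H(0)|\prec R/h .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:main} (i)]
Choose $g\in\mathrm{Lip}(1)$, possibly depending on $h$. Take $f$ from Lemma \ref{l:poisson} and put $f_h=(\chi_Lf)*\varphi_r$. Then $\|\nabla f_h\|_\infty\prec1$, and $\nabla^2f_h$ satisfies \eqref{e:moll}. The first two derivatives of $f-f_h$ are $O_\prec(r)$ on $\{|x|\le L\}$. Therefore
\begin{equation}\label{e:stein}
\pi(g)-\hm(g)=\pi(\hA f_h)+O_\prec(r).
\end{equation}

Since $\|\nabla^3f_h\|_\infty\prec1$ and $\E\xi=0$, we have
$\E\nabla f_h(x+h\hs\xi)=\nabla f_h(x)+O_\prec(h^2)$, where $\hs=\hs(x)$. Taylor's formula now gives
\begin{align*}
\frac{Qf_h(x)-f_h(x)}{h^2}
={}&\langle\hb(x),\nabla f_h(x)\rangle
+\E\int_0^1(1-t)\,\xi'\hs'\,\nabla^2f_h(x+th\hs\xi)\,\hs\xi\,\dif t\\
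&+O_\prec\big(h^2(1+|x|^2)\big).
\end{align*}
The left side has zero integral against $\pi$. Define the matrix-valued function
\[
G(z)=\int\sigma_h(x)'\,\nabla^2f_h(E_z(x))\,\sigma_h(x)\,\pi(\dif x).
\]
For $|x|,|z|\le L$, replacing $\hs(x)$ by $\sigma_h(x)$ and $x+h\hs(x)z$ by $E_z(x)$ changes the integrand by $O_\prec(r)$. Using $\E\xi\xi'=\mathrm I_d$ and the symmetry of $\nu$, we obtain
\begin{equation}\label{e:second}
\pi(\hA f_h)=-\frac12\E\Big[1_{\{|\xi|\le L\}}\int_0^1(1-t)\,\xi'\big(G(t\xi)+G(-t\xi)-2G(0)\big)\xi\,\dif t\Big]+O_\prec(r).
\end{equation}

Let $\sigma_h^i$ be the $i$-th column of $\sigma_h$, and put $g_{ijl}=\nabla^3f_h[\sigma_h^i,\sigma_h^j,\sigma_h^l]$. By \eqref{e:moll}, $g_{ijl}\in\cT$. For $|z|\prec1$ we have $\partial_{z_l}E_z=h\sigma_h^l+O_\prec(h^2)$ and $\sigma_h\circ E_z=\sigma_h+O_\prec(h)$. Hence
\[
\partial_{z_l}G_{ij}(z)=h\,\pi(g_{ijl}\circ E_z)+O_\prec(h^2).
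\]
By Proposition \ref{p:per} and $\delta\ge h$, each $H=G_{ij}/h$ satisfies the hypotheses of Proposition \ref{p:trans}. So the second difference in \eqref{e:second} is $O_\prec(R)$.

By \eqref{e:stein} and \eqref{e:Rrange}, $|\pi(g)-\hm(g)|\prec R+r\le2h^{-\kappa}R$. Since $g$, $\pi$ and $\kappa$ were arbitrary, \eqref{e:equiv} gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{t:main} (ii)}
Suppose first that $R_\nu(\eta_n)/\eta_n$ has a bounded subsequence. Take $b_1=0$, $\sigma=\mathrm I_d$ and $b_2(x)=-x$, an equation that lies in both classes. Then $\Phi=\id$, $\mu=\mathcal N(0,\mathrm I_d/2)$, and $\pi$ is the law of $h\sum_{j\ge0}(1-\eta)^j\xi_{j+1}$. If $m_4$ is the fourth moment of the first coordinate of $\xi$, the cumulant expansion gives, for fixed $t$,
\[
\log\pi(\cos tx_1)=-\frac{t^2}4+\eta\Big(-\frac{t^2}8+\frac{(m_4-3)t^4}{96}\Big)+O(\eta^2).
\]
For a small $t\ne0$ the coefficient of $\eta$ is nonzero. Thus $d_W(\mu,\pi)\ge c\eta$, which suffices. From now on we assume that $R/\eta\to\infty$ along $(\eta_n)$.

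\medskip\noindent{\bf Step 1: the equations.}
Fix a smooth $b_2$ that vanishes on $B_2$ and equals $-x$ outside $B_3$. Fix disjoint open balls $D_1,D_2,\ldots\subset B_1$ and nonzero functions $\chi_m\in\mathcal C_c^\infty(D_m)$ with $0\le\chi_m\le1$. Put $a_m=2^{-m-2}$.

At stage $m$ we shall choose a step size $h_m^2$ from $(\eta_n)$, and a vector $N_m$ with $|N_m|\ge1/h_m$ and direction $\omega_m=N_m/|N_m|$. We then set
\[
v_m(x)=a_m|N_m|^{-2}\chi_m(x)\sin(N_m\cdot x)\,\omega_m .
\]
By taking $h_m$ small we ensure that
\begin{equation}\label{e:later}
|\nabla^2v_m|,\ |\Delta v_m|\le2a_m,\qquad
(1+\lambda)\|v_m\|_{\mathcal C^1}\le a_m\min\{1,h_1^2,\dots,h_{m-1}^2\}.
\end{equation}
Then $v=\sum_mv_m$ is $\mathcal C^2$, vanishes outside $B_1$, and satisfies $\|\nabla v\|_\infty\le1/2$.

In class (a), take $\sigma=\mathrm I_d+\nabla v$. Then $\Phi=\id$, $\hs=\sigma$ and $\hb=b_2$.

In class (b), take
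\[
b_1=(\mathrm I_d+\nabla v)^{-1}(\lambda v-\tfrac12\Delta v).
\]
Then $|b_1|\le1$ and $u=v$ solves \eqref{e:pde}. The map $\Phi$ sends each $D_m$ onto itself and fixes all other points. So $\hs=\mathrm I_d+(\nabla v)\circ\Phi^{-1}$ and $\hb=b_2+\lambda v\circ\Phi^{-1}$.

In both classes $\lambda$ is admissible, and the constants in Lemma \ref{l:chain} do not depend on our choices.

Now fix $m$ and the choices made at earlier stages. Drop the index $m$, and let $h\to0$ along the given sequence. Constants may depend on $m$ and on the earlier stages. They do not depend on $h$, on $\pi$, or on later stages that obey \eqref{e:later}. We shall choose $N$, as a function of $h$, so that
\begin{equation}\label{e:goal}
d_W(\hm,\pi)\ge c_mR\quad\text{for all sufficiently small }h,
\end{equation}
with $c_m>0$. We then take $h_m^2=\eta_n$ with $n\ge m$ so large that \eqref{e:later} and \eqref{e:goal} hold and $\epsilon_n\le c_m/2$. In view of \eqref{e:equiv}, this proves the theorem.

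Put $\theta(y)=N\cdot y$. In both classes,
\begin{equation}\label{e:onD}
\hs=\mathrm I_d+a|N|^{-1}\chi\cos\theta\;\omega\omega'+O(|N|^{-2}),\qquad\hb=O(|N|^{-2})\qquad\text{on }D.
\end{equation}
Let $\mathcal A^\circ$ and $\mu^\circ$ be the transformed generator and its invariant measure when $v$ is replaced by $\sum_{l<m}v_l$. The coefficients of $\mathcal A^\circ$ are smooth. They differ from those of $\hA$ by $O(h)$ on $D$, and by $O(h^2)$ outside $D$.

Solve $\mathcal A^\circ f=\chi^2-\mu^\circ(\chi^2)$ by Lemma \ref{l:poisson}. Taylor's formula in $\pi(Qf-f)=0$ gives $\pi(\mathcal A^\circ f)=O(h^{1/2})$. Since $\mu^\circ(\chi^2)>0$, we conclude that
\begin{equation}\label{e:mass}
\pi(\chi^2)\ge c .
\end{equation}

\medskip\noindent{\bf Step 2: the frequency.}
From $\Psi(k)=\E[1-\cos(k\cdot\xi)]$ and the Cauchy-Schwarz inequality,
\[
|\nabla\Psi|\le\sqrt{2\Psi},\qquad\|\nabla^2\Psi\|_{\rm op}\le1,\qquad
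\|\nabla^2\Psi-\mathrm I_d\|_{\rm op}\le C\sqrt\Psi .
\]
In particular, $\sqrt\Psi$ is $2^{-1/2}$-Lipschitz. Let $k_0$ attain the maximum in \eqref{e:R}, and put $s_0=(\Psi(k_0)+h^2)^{1/2}$. Then $|k_0|s_0=h^2/R\to0$. For a constant $M\ge8$, to be fixed below, set
\[
\omega=k_0/|k_0|,\qquad s=Ms_0,\qquad k=k_0+s\omega,\qquad N=k/h .
\]
For small $h$, depending on $M$, we have
\begin{equation}\label{e:s}
s\le1,\qquad h\le s/M,\qquad|k|s\le2Mh^2/R,
\end{equation}
and $s\to0$. The constants in Steps 2 and 3 are independent of $M$.

On the segment from $k_0$ to $k$ we have $\Psi\le s^2$, and therefore $\partial_\omega^2\Psi\ge3/4$ for small $h$. It follows that $\partial_\omega\Psi(k)\ge\frac34s-\sqrt2s_0\ge s/2$. Since $\partial_\omega\Psi(k)=\E[(\omega\cdot\xi)\sin(k\cdot\xi)]$, this implies $\E\sin^2(k\cdot\xi)\ge s^2/4$. Now use $\Psi(2k)=2\E\sin^2(k\cdot\xi)\le4\Psi(k)$. For $j=1,2$ we get
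\begin{equation}\label{e:psi}
s^2/8\le\Psi(jk)\le4s^2,\qquad|\nabla\Psi(jk)|\le3s,\qquad\partial_\omega\Psi(k)\ge s/2 .
\end{equation}

\medskip\noindent{\bf Step 3: the chain resonates and the diffusion does not.}
Fix $w\in\mathcal C_c^\infty(D)$ and $j\in\{1,2\}$. By \eqref{e:onD}, for $y\in D$,
\[
\theta(T_\xi y)=\theta(y)+k_y\cdot\xi+O(h^2),\qquad
k_y:=\hs(y)'k=k+ah\chi\cos\theta\;\omega+O(h^2).
\]
For every $y\in\R^d$,
\[
w(T_\xi y)=w(y)+h\nabla w(y)\cdot\hs(y)\xi+O\big(h^2(1+|y|^2+|\xi|^2)\big).
\]
Also $\E[\xi e^{\ii k\cdot\xi}]=\ii\nabla\Psi(k)$. Therefore
\[
(Q-1)(we^{\ii j\theta})=e^{\ii j\theta}\big[-w\Psi(jk_y)+\ii h\nabla w\cdot\hs\,\nabla\Psi(jk_y)\big]+O\big(h^2(1+|y|^2)\big).
\]
Expand around $jk$ and integrate against $\pi$. This gives
\begin{multline}\label{e:res}
\Psi(jk)\,\pi(we^{\ii j\theta})+jah\,\partial_\omega\Psi(jk)\,\pi(w\chi\cos\theta\,e^{\ii j\theta})\\
-\ii h\,\nabla\Psi(jk)\cdot\pi(e^{\ii j\theta}\nabla w)=O(h^2).
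\end{multline}
By \eqref{e:psi}, a first consequence is that $\pi(we^{\ii j\theta})=O(h/s)$ for each fixed $w$ and $j=1,2$.

Now take the real part of \eqref{e:res} with $j=1$ and $w=\chi$. The bound just proved shows that the third term is $O(h^2)$, and that $\pi(\chi^2\cos^2\theta)=\frac12\pi(\chi^2)+O(h/s)$. With \eqref{e:mass} and \eqref{e:psi} we find
\[
\Psi(k)\,\pi(\chi\cos\theta)=-\tfrac12ah\,\partial_\omega\Psi(k)\,\pi(\chi^2)+O(h^2)\le-chs+Ch^2 .
\]
As $h\le s/M$, we can fix $M$ so large that
\begin{equation}\label{e:pi}
\pi(\chi\cos\theta)\le-ch/s .
\end{equation}

For the diffusion, \eqref{e:onD} gives $\hA(\chi\cos\theta)=-\frac12|N|^2\chi\cos\theta+O(|N|)$. The left side has zero integral against $\hm$. Hence
\begin{equation}\label{e:mu}
\hm(\chi\cos\theta)=O(h)=o(h/s).
\end{equation}

\medskip\noindent{\bf Step 4: a fixed test function detects the difference.}
Let $g\in\mathcal C_c^\infty(\R^d)$ equal $|y|^2/2$ on $B_2$. By \eqref{e:onD} and \eqref{e:later}, uniformly on $\R^d$,
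\[
\hA g=\mathcal A^\circ g+a|N|^{-1}\chi\cos\theta+O(h^2).
\]
We have $\hm(\hA g)=0$. Since the odd moments of $\xi$ vanish, a fourth-order Taylor expansion in $\pi(Qg-g)=0$ gives $\pi(\hA g)=O(h^2)$. By \eqref{e:pi}, \eqref{e:mu} and \eqref{e:s},
\[
(\pi-\hm)(\mathcal A^\circ g)=\frac{ah}{|k|}(\hm-\pi)(\chi\cos\theta)+O(h^2)
\ge\frac{ch^2}{|k|s}-Ch^2\ge\frac{cR}{2M}-Ch^2 .
\]
The function $\mathcal A^\circ g$ is Lipschitz and does not depend on $h$, and $R/h^2\to\infty$. This proves \eqref{e:goal}. \qed

\section{Proof of Proposition \ref{p:per}}\label{s:per}

We keep the notation of Section \ref{ss:upper}. The first lemma says that $\pi$ is nearly preserved by individual steps, and not only by their average.

\begin{lemma}\label{l:entropy}
There is an even Borel function $\delta:\R^d\to[h,\infty)$ with $\E\,\delta(\xi)^2\prec h^2$ such that, for every $z\in\R^d$ and every bounded Lipschitz $g$,
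\[
|\pi(g\circ T_z)-\pi(g)|\le C\delta(z)\big(\|g\|_\infty+h^2\|\nabla g\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Put $r_0=h^3$, and let $q(v)=c_dr_0^{-d}(1+|v|^2/r_0^2)^{-d-3}$ be a probability density. Let $X\sim\pi$, $V\sim q$ and $\xi$ be independent. Denote the densities of $X+V$ and $T_zX+V$ by $\rho$ and $\rho_z$, and define
\[
\delta(z)=h+\|\rho_z-\rho\|_1+\|\rho_{-z}-\rho\|_1 .
\]
Since $\|g-g*q\|_\infty\le Ch^3\|\nabla g\|_\infty$, the stated inequality holds. It remains to prove that $\E\|\rho_\xi-\rho\|_1^2\prec h^2$.

All these densities are bounded by $Cr_0^{-d}$ and have finite second moments, so their entropies are finite. Invariance of $\pi$ gives $\E\rho_\xi=\rho$. By Pinsker's inequality,
\begin{equation}\label{e:pinsker}
\tfrac12\E\|\rho_\xi-\rho\|_1^2\le\E\int\rho_\xi\log\rho_\xi-\int\rho\log\rho
=\E\log\frac{\rho_\xi(T_\xi X+V)}{\rho(X+V)} .
\end{equation}
Let $\Omega_0=\{|X|\le L,\ |\xi|\le L,\ |V|\le r_0h^{-1/2}\}$. Its complement has probability $O(h^3)$. A fixed ball has $\pi$-measure at least $1/2$, so $\rho(y)\ge cr_0^{d+6}(1+|y|)^{-2d-6}$. The logarithm in \eqref{e:pinsker} is therefore at most $C\log(1/h)+C\log(2+|X|+|V|)$. By H\"older's inequality, the complement of $\Omega_0$ contributes at most $Ch^2$.

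Fix $|x|\le L$ and $|v|\le r_0h^{-1/2}$. For $y\in\R^d$ and $|\xi|\le L$, write $T_\xi x-T_\xi y+v=w+a$, where
\[
w=x-y+v,\qquad a=h(\hs(x)-\hs(y))\xi+h^2(\hb(x)-\hb(y)).
\]
Put $t=1+|v|/r_0$. Then $|x-y|+r_0\le t(|w|+r_0)$. Let $\E_L$ denote expectation in $\xi$ conditioned on $|\xi|\le L$. By \eqref{e:coarse} and the symmetry of $\nu$,
\[
|a|\prec ht(|w|+r_0),\qquad|\E_La|\prec h^2t(|w|+r_0).
\]
In particular, $|a|\le\frac12(|w|+r_0)$ for small $h$. On the ball with this radius and centre $w$, we have $|\nabla^jq|\le C(|w|+r_0)^{-j}q(w)$ for $j=1,2$. Taylor's formula yields
\[
\E_Lq(w+a)\le\big(1+O_\prec(h^2t^2)\big)q(w).
\]
Integrating in $y$ against $\pi$, we obtain
\[
\E_L\rho_\xi(T_\xi x+v)\le\big(1+O_\prec(h^2t^2)\big)\rho(x+v).
\]
Now use $\log s\le s-1$ and $\E(1+|V|/r_0)^2\le C$. The contribution of $\Omega_0$ to \eqref{e:pinsker} is at most $O_\prec(h^2)$.
\end{proof}

For $|z|\prec1$, define the smoothed step $S_z=\id+h\sigma_hz+h^2b_h$. On $\{|x|\le L\}$ it differs from $T_z$ by $O_\prec(hr)$. Since $r\ge h^2$, Lemma \ref{l:entropy} gives
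\begin{equation}\label{e:S}
|\pi(g\circ S_z)-\pi(g)|\prec\delta(z),\qquad g\in\cT .
\end{equation}

The support of $\nu$ contains a basis of $\R^d$. Fix balls around these $d$ points, so small that any choice of one point from each ball is a basis whose matrix has uniformly bounded inverse. Each ball has positive $\nu$-measure. By Markov's inequality, we can choose $\zeta_i$ in the $i$-th ball with
\[
\delta(\zeta_i)\prec h,\qquad i=1,\dots,d .
\]
Let $\zeta_0$ be any family, indexed by $h$, with $|\zeta_0|\le L$. Put $\mathcal Z=\{\pm\zeta_0,\dots,\pm\zeta_d\}$.

Let $\cV$ be the class of families of smooth vector fields $v$ such that
\[
\|v\|_\infty\prec h,\qquad\|\nabla^jv\|_\infty\prec hr^{1-j}\quad\text{for each }j\ge1 .
\]
Families that agree for small $h$ are identified. Call $v\in\cV$ \emph{small} if $\|v\|_\infty\prec h^2$. By \eqref{e:moll}, $S_z\in\id+\cV$.

After rescaling space by $r$, all derivatives of positive order of a field in $\cV$ become $O_\prec(h)$. The chain rule and the inverse function theorem therefore show that $\id+\cV$ is a group under composition. They also show that composition on the right with $F\in\id+\cV$ preserves $\cT$ and $\cV$. Moreover, $v\circ F-v$ is small for every $v\in\cV$.

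For $F_1,F_2\in\id+\cV$, write $F_1\approx F_2$ if
\[
|\pi(g\circ F_1)-\pi(g\circ F_2)|\prec\delta(\zeta_0)\quad\text{for every }g\in\cT .
\]
This equivalence relation has three properties.
\begin{itemize}
\item[(P1)] If $F_1\approx F_2$ and $F\in\id+\cV$, then $F\circ F_1\approx F\circ F_2$.
\item[(P2)] If $\zeta\in\mathcal Z$ and $F\in\id+\cV$, then $F\circ S_\zeta\approx F$.
\item[(P3)] If $\|F_1-F_2\|_\infty\prec h^3$, then $F_1\approx F_2$.
\end{itemize}
The first holds because $g\circ F\in\cT$. The second follows from \eqref{e:S}, and the third from $h^3/r\le h\le\delta(\zeta_0)$.

Let $\cG$ be the set of small fields $w$ such that $\id+w\approx\id$. By (P3), it contains every field in $\cV$ of supremum norm $O_\prec(h^3)$. Let $\mathcal K$ be the ring of real families $s$ with $|s|\prec1$.

\begin{lemma}\label{l:module}
(i) Let $F\in\id+\cV$ and let $w$ be small. Then $F+w\approx F$ if and only if $w\in\cG$.

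(ii) The set $\cG$ is a $\mathcal K$-module. If $w\in\cG$ and $\zeta\in\mathcal Z$, then $w\circ S_\zeta\in\cG$.
\end{lemma}

\begin{proof}
(i) We have $F\circ(\id+w)=F+w+O_\prec(h^3)$. Apply (P3), and (P1) with $F$ and with $F^{-1}$.

(ii) Part (i), with $F=\id+w_1$, shows that $w_1+w_2\in\cG$ whenever $w_1,w_2\in\cG$.

For scalar multiples, take $w\in\cG$ and $g\in\cT$, and put $\phi(s)=\pi(g\circ(\id+sw))$. Fix an integer $J\ge1/\kappa$. By closure under addition, $|\phi(n)-\phi(0)|\prec\delta(\zeta_0)$ for $n=0,\dots,J-1$. Also,
\[
\|\phi^{(J)}\|_\infty\prec(h^2/r)^J=h^{\kappa J}\le h .
\]
Lagrange interpolation at these $J$ nodes gives
\[
|\phi(s)-\phi(0)|\le C_J(1+|s|)^J\Big(\max_{0\le n<J}|\phi(n)-\phi(0)|+\|\phi^{(J)}\|_\infty\Big).
\]
This is $O_\prec(\delta(\zeta_0))$ for $s\in\mathcal K$, so $sw\in\cG$.

Finally, by (P2),
\[
S_\zeta+w\circ S_\zeta=(\id+w)\circ S_\zeta\approx\id+w\approx\id\approx S_\zeta .
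\]
Part (i) gives $w\circ S_\zeta\in\cG$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:per}]
For $\zeta\in\mathcal Z$, let $U_\zeta F=F\circ S_\zeta$. This is a $\mathcal K$-linear operator on $\mathcal K\,\id\oplus\cV$. For $z=\sum_{i=1}^dz^i\zeta_i$ with $|z|\prec1$, put
\[
\partial_z=\frac12\sum_{i=1}^dz^i(U_{\zeta_i}-U_{-\zeta_i}),\qquad
B=\frac12(U_{\zeta_1}+U_{-\zeta_1})-1 .
\]
Then $\partial_z\id=h\sigma_hz$ and $B\,\id=h^2b_h$. Define
\[
E_z=\sum_{j=0}^{d+1}\frac1{j!}\,\partial_z^j\,\id .
\]
This is a polynomial in $z$, so it is defined for all $z\in\R^d$, and it does not involve $\zeta_0$. Each $\partial_{\zeta_i}$ maps $\cV$ into small fields. Hence $E_z$ has the form stated in the proposition.

By Lemma \ref{l:module}, the operators $U_\zeta$ act on the quotient module
\[
\mathcal M=(\mathcal K\,\id\oplus\cV)/\cG .
\]
We claim that on $\mathcal M$ they commute and satisfy $U_\zeta U_{-\zeta}=1$. Take for $(F_1,F_2)$ either $(S_\zeta\circ S_{\tilde\zeta},S_{\tilde\zeta}\circ S_\zeta)$ or $(S_{-\zeta}\circ S_\zeta,\id)$, with $\zeta,\tilde\zeta\in\mathcal Z$. In both cases $F_1-F_2$ is small, and $F_1\approx\id\approx F_2$ by (P2). So $F_1-F_2\in\cG$ by Lemma \ref{l:module} (i). For $v\in\cV$, the field $v\circ F_1-v\circ F_2$ is $O_\prec(h^3)$ and also lies in $\cG$. This proves the claim.

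Restrict the commutative algebra generated by the $U_\zeta$ to the submodule of $\mathcal M$ that it generates from $\id$. Two elements of this algebra are equal if they agree on $\id$. In particular,
\[
U_\zeta=1+\partial_\zeta+B,\qquad\zeta\in\mathcal Z .
\]
Since $(U_\zeta-1)B\,\id=h^2(b_h\circ S_\zeta-b_h)=O_\prec(h^3)$, we have $(U_\zeta-1)B=0$. Consequently $\partial_zB=0$ and $B^2=0$. It follows that
\[
1=U_\zeta U_{-\zeta}=(1+B)^2-\partial_\zeta^2=1+2B-\partial_\zeta^2 .
\]
Thus $\partial_\zeta^2=2B$ and $\partial_z\partial_\zeta^2=0$, and so $U_\zeta=\exp(\partial_\zeta)$ for every $\zeta\in\mathcal Z$.

A product of $d+2$ operators taken from $\partial_{\zeta_1},\dots,\partial_{\zeta_d}$ contains a square and at least one more factor, so it vanishes. Hence $E_z=\exp(\partial_z)\,\id$ in $\mathcal M$, and
\[
E_{z+\zeta_0}=\exp(\partial_{\zeta_0})\exp(\partial_z)\,\id=U_{\zeta_0}E_z\quad\text{in }\mathcal M .
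\]
In other words, $E_{z+\zeta_0}-E_z\circ S_{\zeta_0}\in\cG$. By Lemma \ref{l:module} (i) and (P2),
\[
E_{z+\zeta_0}\approx E_z\circ S_{\zeta_0}\approx E_z .
\]
Since the families $z$ and $\zeta_0$ were arbitrary, the proposition follows.
\end{proof}

\section{Proof of Proposition \ref{p:trans}}\label{s:trans}

Put $K=R/h$, so that $h\le K\le1$ by \eqref{e:Rrange}. A \emph{word} is a finite, possibly empty, sequence of vectors $\zeta_i$ with $|\zeta_i|\le L$. Its \emph{sum} is $\sum_i\zeta_i$ and its \emph{cost} is $\sum_i\delta(\zeta_i)$. The following lemma is the only place in the upper bound where the formula for $R$ is used.

\begin{lemma}\label{l:cover}
For $K\le\ell\le1$ and $|y|\le L$, there is a word of cost $O_\prec(K/\ell)$ whose sum $w$ satisfies $|y-w|\prec\ell$.
\end{lemma}

\begin{proof}
Put $\Lambda=K/\ell^2\in[h,1/h]$. Define $\nn(y)$ as the infimum of $\text{cost}+\Lambda|y-\text{sum}|$ over all words. It suffices to show that $\nn(y)\prec K/\ell$ for $|y|\le L$. The function $\nn$ is even and subadditive, and
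\[
h|y|/L\le\nn(y)\le\Lambda|y|,\qquad\nn(\zeta)\le\delta(\zeta)\quad\text{for }|\zeta|\le L .
\]

Let $V(s)$ be the volume of $\{\nn\le s\}$. Put $m=\lceil\sqrt{\log(1/h)}\,\rceil$ and $D=(2^mLh^{-2})^{d/m}$. Then $2^m\prec1$ and $D\prec1$. The bounds on $\nn$ give $V(2^ms_0)\le D^mV(s_0)$ for every $s_0>0$. So, for each $s_0$, there is $s\in[s_0,2^ms_0]$ with
\[
V(2s)\le DV(s).
\]
For such an $s$, let $F=(2s-\nn)_+$. Then
\[
\|F\|_2^2\ge s^2V(s),\qquad\|F(\cdot+y)-F\|_2^2\le2\nn(y)^2V(2s).
\]
Let $\mathfrak m$ be the probability measure with density proportional to $|\widehat F(k)|^2$. Plancherel's theorem gives
\[
\int(1-\cos(k\cdot y))\,\mathfrak m(\dif k)\le D\,\nn(y)^2/s^2 .
\]
Letting $y\to0$ along each coordinate axis, and then taking $y=\xi$ and averaging, we obtain
\[
\int|k|^2\,\dif\mathfrak m\le\frac{2dD\Lambda^2}{s^2},\qquad
\int(\Psi+h^2)\,\dif\mathfrak m\le\frac{D\,\E\,\delta(\xi)^2}{s^2}+3h^2 .
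\]

By \eqref{e:R}, we have $1\le(K/h)|k|(\Psi(k)+h^2)^{1/2}$ for $|k|\ge1$. The Cauchy-Schwarz inequality now yields a number $M$, with $1\le M\prec1$ and independent of $s$ and $\ell$, such that
\[
\mathfrak m(|k|\ge1)\le M\,\frac{K\Lambda}s\Big(\frac1s+1\Big)\le M(t^2+t),\qquad t=\frac K{\ell s}.
\]
Here we used $K\le\ell$. Choose $s_0=8MK/\ell$. Then $\mathfrak m(|k|\ge1)\le1/4$ and $s\prec K/\ell$. For $|y|\le1/2$,
\[
\frac{\int F(x)F(x+y)\,\dif x}{\|F\|_2^2}=\int\cos(k\cdot y)\,\mathfrak m(\dif k)\ge\frac34\cos\frac12-\frac14>0 .
\]
So $F(x)$ and $F(x+y)$ are both positive for some $x$, which gives $\nn(y)\le4s$. By subadditivity, $\nn(y)\le8Ls\prec K/\ell$ for $|y|\le L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:trans}]
We use the Steinitz lemma in the form of \cite{GS}: vectors in $\R^d$ of norm at most one and with sum zero can be ordered so that all partial sums have norm at most $d$.

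Consider a word $\zeta_1,\dots,\zeta_n$ with sum $w$, where $|w|\prec1$. Applying the Steinitz lemma to the vectors $\zeta_i-w/n$, we can reorder the word so that its partial sums have norm at most $d(L+|w|)+|w|\prec1$. Summing the hypothesis along the word shows that
\[
|\nabla H(z+w)-\nabla H(z)|\prec\text{cost},\qquad|z|\prec1 .
\]
Write $\Delta_aH=H(\cdot+a)-H$. For $|a|,|z|\prec1$, it follows that
\begin{equation}\label{e:mixed}
|\Delta_a\Delta_wH(z)|\prec|a|\cdot\text{cost}.
\end{equation}

Fix $|y|\le L$, and choose $J\ge0$ with $K\le2^{-J}<2K$. Then $J\prec1$. Apply Lemma \ref{l:cover} with $\ell=2^{-j}$, for $j=0,\dots,J$, and take differences of consecutive approximations. Since $\delta$ is even, we obtain
\[
y=w_0+\dots+w_J+y_*,
\]
where $|y_*|\prec K$, $|w_j|\prec2^{-j}$, and $w_j$ is the sum of a word of cost $O_\prec(2^jK)$.

Telescoping twice, we write $H(y)+H(-y)-2H(0)=\Delta_y\Delta_yH(-y)$ as a sum of $(J+2)^2$ terms $\Delta_a\Delta_{\tilde a}H(z)$, with $a,\tilde a\in\{w_0,\dots,w_J,y_*\}$ and $|z|\prec1$. A term involving $y_*$ is $O_\prec(K)$, because $|\nabla H|\prec1$. A term involving $w_i$ and $w_j$, with $i\ge j$, is $O_\prec(2^{-i}2^jK)$ by \eqref{e:mixed}, and hence also $O_\prec(K)$. The sum is therefore $O_\prec(K)$.
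\end{proof}

\appendix
\section{Computation of the orders}

\begin{proof}[Proof of Corollary \ref{c:order}]
We first show that
\begin{equation}\label{e:liminf}
\liminf_{\eta\to0}\frac{\log R_\nu(\eta)}{\log\eta}=\beta(\nu).
\end{equation}
Suppose that $\max\{2,p(\nu)\}<q<\infty$. The zeros of $\Psi$ form a group, so a nonzero zero would force $p(\nu)=\infty$. Hence $\Psi(k)\ge c|k|^{-q}$ for all $|k|\ge1$. It follows that
\[
\Psi(k)+\eta\ge\Psi(k)^{2/q}\eta^{1-2/q}\ge c|k|^{-2}\eta^{1-2/q},
\]
and so $R_\nu(\eta)\le C\eta^{1/2+1/q}$.

Suppose instead that $0<q<p(\nu)$. Then there are $k_n$ with $|k_n|\to\infty$ and $\Psi(k_n)\le|k_n|^{-q}$. For $\eta_n=|k_n|^{-q}$ we get $R_\nu(\eta_n)\ge2^{-1/2}\eta_n^{1/2+1/q}$.

These two bounds and \eqref{e:Rrange} prove \eqref{e:liminf}. The upper bound in the corollary now follows from Theorem \ref{t:main} (i). For the lower bound, apply Theorem \ref{t:main} (ii) to a sequence $(\eta_n)$ that realizes the lower limit, with $\epsilon_n=1/|\log\eta_n|$.
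\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ex}]
(1) Here $p(\nu)=0$.

(2) All integer multiples of $k$ are zeros of $\Psi$. So $p(\nu)=\infty$ and $R_\nu(\eta)\ge c\eta^{1/2}$.

For the last assertion, note that the Gaussian moment vector of orders $2,4,\dots,2m$ lies in the interior of the convex hull of the curve $(t^2,t^4,\dots,t^{2m})$. Indeed, a nonzero nonnegative polynomial has positive Gaussian integral. This vector is therefore interior to the convex hull of finitely many points of the curve, and by continuity we may take their parameters $t$ to be rational. Symmetrize the resulting law and take independent coordinates.

(3) Let $\nu_1$ be the law of one coordinate, and put $\Psi_1=1-\widehat\nu_1$. By Jensen's inequality, $1-|\widehat\nu_1(t)|\ge\Psi_1(2t)/4$. Hence $\Psi(k)\ge\max_i\Psi_1(2k_i)/4$. Since $\Psi$ coincides with $\Psi_1$ on the coordinate axes, $p(\nu)=p(\nu_1)$.

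As in \cite[Section 6]{Bob}, if $n$ is the integer nearest to $t$, then
\[
\Psi_1(2\pi t/a)\asymp\|t\|^2+\|\vartheta t\|^2\asymp\|t\|^2+\|n\vartheta\|^2 .
\]
Thus $p(\nu)=2\tau(\vartheta)\ge2$.

(4) Let $z_j$ be the vertices in cyclic order. They satisfy $z_{j-1}+z_{j+1}=\vartheta z_j$, where $\vartheta=2\cos(\pi/m)$. For $m=2,3$ they lie in a lattice, and (2) applies.

For $m\ge4$ the number $\vartheta$ is algebraic and irrational. Put $t_j=k\cdot z_j/(2\pi)$, and choose $j$ with $|t_j|\asymp|k|$. By Roth's theorem, for every $\varepsilon>0$ and all large $|k|$,
\[
\Psi(k)\asymp\sum_i\|t_i\|^2\ge c\big(\|t_j\|^2+\|\vartheta t_j\|^2\big)\ge c_\varepsilon|k|^{-2-\varepsilon}.
\]
So $p(\nu)\le2$.
\end{proof}

\end{document}
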